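# Covid19 Reproduction Number Sampling: Spectral Gap Limits for Gaussian Proposals with Fixed Covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fort, Pascal, Abry and Pustelnik sample the posterior distribution of the Covid19 reproduction number by Metropolis–Hastings algorithms. Their Gaussian proposals combine a proximal-gradient drift with a covariance built from the second-difference matrix. The present work quantifies what can be gained by changing these two ingredients. Consider their posterior over $T$ days, with data and hyperparameters in a fixed range. The best spectral gap over all deterministic drifts and all fixed covariances is $T^{-2}$, up to a factor $\ln T$. Over covariances of their form, it has exact order $T^{-5}$. Random walks attain both lower bounds.

Without positivity constraints, a drift does help, provided that it departs from the Langevin scaling. Consider a standard Gaussian term in dimension $d$, and an $\ell^1$ penalty with at least $d/2$ terms split into $I$ balanced orthonormal pieces. With isotropic noise, the Langevin scaling gives a gap of order at most $(\ln d/d)^2$. Multiplying the proximal step by $2I$ and halving the gradient step gives order at least $1/d$. No smaller fixed multiplier suffices, and no deterministic drift with a fixed covariance exceeds order $\ln^2 d/d$.

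## I. Introduction

**Context.** The Bayesian model of [1] describes $T$ reproduction numbers and $T$ reporting errors. Its density has kinks, caused by $\ell^1$ priors, and jumps, caused by positivity constraints. Two samplers, PGdec and PGdual, are designed in [1] for such densities. They are shown to be ergodic, without a rate, and several drifts and covariances are compared numerically. This leaves open how much a better drift, or a better covariance, could achieve.

**Related works.** Further drifts for this problem are compared in [2], [3]. For product densities with jumps, the optimal variance of the random walk scales as $d^{-2}$ [4]. For the Laplace product at stationarity, that of proximal Langevin proposals scales as $d^{-2/3}$ [5]. Both results concern prescribed drifts, as do the lower bounds of [8], [9] for smooth targets. The bound of [10, Prop. 5] allows any drift. It compares the peak heights of the proposal and of the target, so it does not detect kinks or jumps.

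The closest spectral gap estimates are those of Liu and Tong [6], which build on [7]. Let the potential be $m$-strongly convex, with an $M$-smooth part and an $L$-Lipschitz part. They obtain a gap of order at least $m/(Md+L^2d)$ for the random walk, and $m/(M^2d/m+L^2d)$ for the adjusted subgradient Langevin algorithm. Step sizes close to $L^{-2}$ are known for the proximal sampler with an inner rejection loop [13]. That method and those of [11], [12] draw from non-Gaussian laws, and fall outside the class studied here.

**Goals, contributions and outline.** The goal is to optimize the spectral gap over the drift and the covariance. Section II sets up the problem, and Section III gives two inequalities that hold for arbitrary measurable drifts.

Section IV treats the Covid19 posterior with data and hyperparameters in a fixed range (A1). The optimal exponent of $T$ is $-2$ over all fixed covariances, and $-5$ over covariances of the form used in [1]. In neither case does a deterministic drift improve on the exponent of the random walk (Theorem 3).

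Section V treats unconstrained targets whose penalty is a sum of a fixed number of convex Lipschitz pieces (A2). A retuned PGdec, with the same cost per iteration, has a gap of order at least $m/(Md+L^2)$ in the strongly convex case (Theorem 8). This removes a factor $d$ from the nonsmooth term of [6]. For a family of $\ell^1$ targets (A3), the retuning has a sharp threshold, and its rate cannot be beaten by any deterministic drift with fixed covariance, up to logarithms (Theorem 10). Two proofs are deferred to the Supplementary material, which follows Section VI.

**Notations.** $\|\cdot\|$ is the Euclidean or operator norm, $\pi(W)=\int W\,d\pi$, and $\mathrm{prox}_g(x)=\arg\min_y\{g(y)+\|y-x\|^2/2\}$. The letter $\xi$ denotes standard Gaussian variables or vectors. The positive constants $c,K$ may change from line to line.

## II. Model and samplers

### A. The posterior distribution

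Let $Z_t$ be the count on day $t$, and $\Phi_t$ the average of earlier counts weighted by the serial interval. The unknowns are the reproduction numbers $R_t$ and the outliers $O_t$. The intensity is $\mathcal I_t=\Phi_tR_t+O_t$. In the coordinates $x=(R,\mathcal I)$, the target [1, Eq. (1)] is $\pi_Z\propto e^{-V}$ on $(0,\infty)^{2T}$, where
$$
V(x)=\sum_{t=1}^T\big(\mathcal I_t-Z_t\ln \mathcal I_t+\lambda_O|\mathcal I_t-\Phi_tR_t|\big)+\lambda_R\|DR\|_1 .
$$
The $T-2$ rows of $D$ are the shifts of $(1,-2,1)/\sqrt6$. The density $\pi_Z$ is log-concave.

**A1.** For some $b\ge1$ and all $t$: $Z_t,\lambda_R\in[0,b]$ and $\Phi_t,\lambda_O\in[1/b,b]$.

Set $\Lambda=b^2+2b$. Under A1, $V$ is $\Lambda$-Lipschitz in each $R_t$, and
$$
V(y)\le V(x)+\Lambda\|y-x\|_1\quad\text{whenever } y\ge x\text{ coordinatewise}. \tag{1}
$$

### B. Gaussian proposals

Let $\pi$ be a target density, $\mu$ a measurable map called the *drift*, and $C$ a positive definite matrix. Denote by $P_{\mu,C}$ the Metropolis–Hastings kernel with proposal $\mathcal N(\mu(x),C)$; this is Algorithm 1 of [1]. The drift may depend on $\pi$ in any way. The class is invariant under linear changes of coordinates.

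An *augmentation* $\bar D$ is an invertible matrix obtained by adding two rows on top of $D$. Call *dual* any covariance that reads, in the coordinates $(R,O)$,
$$
C=\mathrm{diag}\big(2\gamma_1(\bar D^\top\bar D)^{-1},\ 2\gamma_2\,\mathrm{Id}\big),\qquad \gamma_1,\gamma_2>0 .
$$
The PGdual sampler run in [1] is a kernel $P_{\mu,C}$ with a dual covariance. PGdec is a uniform mixture of kernels $P_{\mu_i,C}$.

For such a kernel or mixture $P$, let $a(x)$ be the probability of accepting a move from $x$. Set $\bar a=\pi(a)$ and $a_*=\operatorname{ess\,inf}a$. Let $Y$ be the candidate proposed from $X\sim\pi$, and let $J$ be the law of $(X,Y)$ restricted to the event of acceptance. The measure $J$ is symmetric and has mass $\bar a$. Define
$$
\mathcal E(\phi)=\frac12\int(\phi(x)-\phi(y))^2\,dJ,\qquad \mathrm{Gap}(P)=\inf_\phi\frac{\mathcal E(\phi)}{\mathrm{Var}_\pi\phi}.
$$
Indicators of small sets give $\mathrm{Gap}(P)\le a_*$. By the spectral theorem, the asymptotic variance of the ergodic averages of $\phi$ is at most $2\,\mathrm{Var}_\pi\phi/\mathrm{Gap}(P)$. Also, the autocorrelation of $\phi$ at lag $k$ is at least $1-k\,\mathcal E(\phi)/\mathrm{Var}_\pi\phi$.

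### C. Known results

Let $\psi$ be the largest constant such that
$$\pi(S_3)\ge\psi\,\mathrm{dist}(S_1,S_2)\min\{\pi(S_1),\pi(S_2)\}$$
for every measurable partition $(S_1,S_2,S_3)$. The constants below are absolute.

* **(F1)** Marginals of log-concave functions are log-concave. A log-concave density on $\mathbb R$ with variance $\sigma^2$ is bounded by $1/\sigma$ [14, Sec. 5].
* **(F2)** If $\pi$ is $m$-strongly log-concave, then $\psi^2\ge cm$ [7]. If $\pi$ is log-concave, then $\psi^2\ge c/\|\mathrm{Cov}_\pi\|$. This is the Kannan–Lovász–Simonovits bound, proved in [15].
* **(F3)** If $P$ is $\pi$-reversible and $\|P(x,\cdot)-P(x',\cdot)\|_{\rm TV}\le1-\varepsilon$ whenever $\|x-x'\|\le r$, then $\mathrm{Gap}(P)\ge c\,\varepsilon^2\min\{1,r^2\psi^2\}$. See [6, Prop. 3.2] and [7].

The recent result [15] enters only the two lower bounds of Theorem 3. Using [16] instead would cost a factor $\ln T$ there.

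## III. Two inequalities for arbitrary drifts

A drift may move the chain far, so a small noise variance does not make the coordinates slow. However, an accepted move nearly exchanges $x$ and $\mu(x)$. Symmetric functions of this pair are therefore slow.

**Lemma 1.** *Let $\pi$ be log-concave, $P=P_{\mu,C}$, $u\ne0$, and $\sigma^2=\mathrm{Var}(u\cdot X)$. There is a function $\phi$ such that*
$$
|\phi|\le2,\qquad \mathrm{Var}_\pi\phi\ge2^{-9},\qquad \mathcal E(\phi)\le\min\Big\{8\bar a,\ \sqrt{3\bar a}\,\frac{u^\top Cu}{\sigma^2}\Big\}.
$$

*Proof.* Let $U(x)=u\cdot(x-\mathbb EX)/\sigma$ and $U'=U\circ\mu$. Let $\phi_+$ and $\phi_-$ be $\max(U,U')$ and $\min(U,U')$, clipped to $[-2,2]$. Then $\mathcal E(\phi_\pm)\le8\bar a$. Since max and min are symmetric in their arguments,
$$
|\phi_\pm(x)-\phi_\pm(y)|\le\max\{|U(y)-U'(x)|,\ |U(x)-U'(y)|\}.
$$
By the symmetry of $J$, $\mathcal E(\phi_\pm)\le\int(U(y)-U'(x))^2dJ$. The variable $U(Y)-U'(X)$ is centered Gaussian with variance $u^\top Cu/\sigma^2$. The Cauchy–Schwarz inequality gives the second bound on $\mathcal E(\phi_\pm)$.

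By Chebyshev's inequality, $|U|\le2$ with probability at least $3/4$. By (F1), $U$ lies within $1/8$ of $\pi(\phi_+)$ or of $\pi(\phi_-)$ with probability at most $1/2$. When $|U|\le2$, one of $\phi_\pm$ equals $U$. Hence $\mathrm{Var}\,\phi_++\mathrm{Var}\,\phi_-\ge\frac14\cdot\frac1{64}$, and one of the two functions qualifies. ∎

**Lemma 2.** *For any Metropolis–Hastings update, or mixture of such updates, and any $W\ge0$ that is positive $\pi$-almost everywhere,*
$$
a_*\,\pi(W)\le\mathbb E\,W(Y),\qquad \bar a^2\le\mathbb E\,W(Y)\;\pi(1/W).
$$

*Proof.* By symmetry, $\pi(aW)=\int W(y)\,dJ\le\mathbb EW(Y)$. This gives the first claim. The second follows from $\pi(a)^2\le\pi(aW)\,\pi(a/W)$. ∎

The functions $W$ used below have a small Gaussian average whatever the mean of the Gaussian. The drift then disappears from the bounds.

## IV. Optimal rates for the Covid19 posterior

### A. Main result

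In this section, constants depend only on $b$ unless stated otherwise.

**Theorem 3.** *Assume A1 and $T\ge T_0(b)$, and let the target be $\pi_Z$. Then*
$$
\text{(i)}\quad \frac{c}{T^2\ln T}\le\sup_{\mu,\,C}\mathrm{Gap}(P_{\mu,C})\le\frac K{T^2},
$$
$$
\text{(ii)}\quad \frac{c}{T^5}\le\sup_{\mu,\ C\text{ dual}}\mathrm{Gap}(P_{\mu,C})\le\frac K{T^5}.
$$
*Both lower bounds hold with $\mu(x)=x$. For every $(\mu,C)$, the upper bound is witnessed by a function $\phi$ with $|\phi|\le2$ and $\mathrm{Var}_{\pi_Z}\phi\ge2^{-9}$.*

The slowdown is thus visible in the autocorrelation of a bounded statistic of the stationary chain. The proof uses two properties of $\pi_Z$.

**Proposition 4.** *Assume A1, and set $N_t=R_t+\mathcal I_t$.*

(a) *For every nonempty interval $B$ of days, $\pi_Z\big(\exp(c\sum_{t\in B}N_t)\big)\le e^{K|B|}$. In particular, for a larger $K$, $\pi_Z(\sum_BN_t>K|B|)\le e^{-|B|}$.*

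(b) $\|\mathrm{Cov}_{\pi_Z}\|\le K$.

(c) $\mathrm{Var}(u\cdot R)\ge c\|u\|^2$ *for all* $u\in\mathbb R^T$.

*Proof.* See Section VII. ∎

For $r>0$, define
$$
w_r=\mathbf 1_{[0,\infty)}+\tfrac14\mathbf 1_{[0,r)}-\tfrac18\mathbf 1_{[r,2r)} .
$$

**Lemma 5.** *For every $m\in\mathbb R$, $\mathbb E\,w_r(m+r\xi)\le1$. Under A1, for every interval $B$ and every $r\le r_0:=1/(7\Lambda)$,*
$$
\pi_Z\Big(\prod_{t\in B}\frac1{w_r(R_t)}\Big)\le2e^{-cr|B|}. \tag{2}
$$
*If $|B|$ exceeds a constant, then also $\pi_Z\big((\min_BR_t)^8\big)\le K|B|^{-8}$.*

*Proof.* The standard Gaussian density satisfies
$$\varphi(t)=\sqrt{e\,\varphi(t-1)\varphi(t+1)}\le\tfrac e2\varphi(t-1)+\tfrac12\varphi(t+1).$$
With $G_j=\mathbb P(jr\le m+r\xi<(j+1)r)$, this gives $G_0\le\frac e2G_{-1}+\frac12G_1$. Therefore
$$\mathbb E\,w_r(m+r\xi)\le1-G_{-1}+\tfrac14G_0-\tfrac18G_1\le1 .$$

Let $p$ be a density on $[0,\infty)$ with $\ln p$ $\Lambda$-Lipschitz, and let $p_j=\int_{jr}^{(j+1)r}p$. Since $e^{1/7}\le7/6$,
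$$
p_1\le\tfrac76p_0,\qquad p_0\ge\tfrac67\,r\,p(0)\ge\tfrac67\Lambda r\int e^{-2\Lambda z}p(z)\,dz .
$$
Now $\int p/w_r=1-p_0/5+p_1/7\le1-p_0/30$. Hence, for both $F=1/w_r$ and $F=\mathbf 1_{(r,\infty)}$,
$$
\int Fp\le\int\big(1-\epsilon e^{-2\Lambda z}\big)p(z)\,dz,\qquad \epsilon=\Lambda r/35. \tag{3}
$$

Apply (3) to the law of $R_t$ given all other coordinates, for one $t\in B$ after another. All factors are nonnegative, so
$$
\pi_Z\Big(\prod_BF(R_t)\Big)\le\pi_Z\Big(\exp\Big(-\epsilon\sum_Be^{-2\Lambda R_t}\Big)\Big)\le\exp\big(-\epsilon|B|e^{-2\Lambda K}\big)+e^{-|B|}.
$$
The last step uses Jensen's inequality and Proposition 4(a). This proves (2). It also proves that $G(r):=\pi_Z(\min_BR_t>r)\le2e^{-cr|B|}$ for $r\le r_0$.

For large $|B|$, the value $r_1=2/(c|B|)$ is at most $r_0$, and $G(r_1)\le e^{-1}$. By (F1), $G$ is log-concave, and $G(0)=1$. Thus $G(r)\le e^{-r/r_1}$ for $r\ge r_1$, which gives the moment bound. ∎

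### B. Proof of the upper bounds in Theorem 3

**Arbitrary covariance.** Let $s^2$ be the smallest eigenvalue of the $R$-block of $C$, let $u$ be a corresponding unit eigenvector, and let $r=\min(s,r_0)$. The $R$-part of $Y$ can be written $m+r\xi$, with $\xi$ independent of the random vector $m$. Lemmas 2 and 5, with $W=\prod_tw_r(R_t)$, give $\bar a^2\le2e^{-crT}$.

Apply Lemma 1 to $u\cdot R$, using Proposition 4(c). If $s\le r_0$, then $\mathcal E(\phi)\le Ks^2e^{-csT/4}\le KT^{-2}$. Otherwise $\mathcal E(\phi)\le8\bar a\le Ke^{-cT}$. This proves the upper bound in (i).

**Dual covariance.** Set $h=2\gamma_1$, so that the $R$-noise is $\sqrt h\,\bar D^{-1}\xi$. We construct eight directions along which this noise is large and the orthant is typically narrow.

Fix a smooth function $\beta$ supported in $[\frac1{10},\frac9{10}]$, equal to $1$ on $[\frac15,\frac25]$ and to $-1$ on $[\frac35,\frac45]$. Let $\ell=\lfloor T/24\rfloor$ and $\beta_k=(\beta(t/\ell-k))_{t\le T}$ for $0\le k\le23$.

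For $j=1,\dots,8$, choose a nonzero combination $v_j$ of $\beta_{3j-3},\beta_{3j-2},\beta_{3j-1}$ that is orthogonal to the first two rows of $\bar D$. Normalize it so that its coefficient of largest modulus is $1$. For large $T$:

* the $v_j$ have disjoint supports, and $v_j=\pm1$ on intervals $B_j^\pm$ of length at least $cT$;
* the vectors $\bar Dv_j=(0,0,Dv_j)$ are nonzero and have disjoint supports;
* $\|\bar Dv_j\|\le KT^{-3/2}$, since each second difference is $O(T^{-2})$.

Expand $\xi$ in an orthonormal basis containing the normalized vectors $\bar Dv_j$. The $R$-part of $Y$ becomes
$$
m+\sum_{j=1}^8s_j\xi_jv_j,\qquad s_j=\frac{\sqrt h}{\|\bar Dv_j\|}\ge s:=c\sqrt{hT^3},
$$
where $\xi_1,\dots,\xi_8$ are independent of each other and of $m$.

Let $L_j(R)=\min_{B_j^+}R_t+\min_{B_j^-}R_t$. Adding multiples of $v_1,\dots,v_8$ to $R$ leaves $L_j$ unchanged. Put $W=\prod_j(s/L_j(R))$ if $R\in(0,\infty)^T$, and $W=0$ otherwise.

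Given $m$, positivity of the candidate forces $L_j(m)>0$ and confines each $s_j\xi_j$ to an interval of length $L_j(m)$. This has probability at most $\prod_j(L_j(m)/s)$. Hence $\mathbb EW(Y)\le1$. By Lemma 2, Hölder's inequality and Lemma 5,
$$
\bar a^2\le s^{-8}\,\pi_Z\Big(\prod_jL_j\Big)\le K(sT)^{-8}\le K(hT^5)^{-4}. \tag{4}
$$

Let $u$ be a row of $D$. It is a unit vector, and the noise in $u\cdot R$ has variance $h$. Lemma 1, Proposition 4(c) and (4) give $\mathcal E(\phi)\le Kh\sqrt{\bar a}\le KT^{-5}$. ∎

### C. Proof of the lower bounds in Theorem 3

Take $\mu(x)=x$, and let $v=(1,\dots,1,\Phi_1,\dots,\Phi_T)$. Moving along $v$ raises all reproduction numbers and leaves the outliers fixed. Suppose that, in the coordinates $(R,\mathcal I)$, the noise is
$$
T^{-1}\xi_0\,v+\zeta,\qquad \zeta\text{ independent of }\xi_0,\quad\mathbb E\|\zeta\|_\infty\le K_1/T. \tag{5}
$$
With probability at least $c$, both $\|\zeta\|_\infty\le2K_1/T$ and $2bK_1\le\xi_0\le2bK_1+1$. Every coordinate of the noise then lies in $[0,K/T]$. By (1), $a(x)\ge c_1>0$ at every point of the orthant.

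We now compare two starting points, as in [7]. If $\pi_Z(x)\ge\pi_Z(x')$, any candidate is at least as likely to be accepted from $x'$ as from $x$. Therefore
$$
1-\|P(x,\cdot)-P(x',\cdot)\|_{\rm TV}\ge a(x)-\|\mathcal N(x,C)-\mathcal N(x',C)\|_{\rm TV}\ge c_1-\frac{\|x-x'\|}{\sqrt{\lambda_{\min}(C)}}.
$$
By (F2), (F3) and Proposition 4(b), $\mathrm{Gap}\ge c\min\{1,\lambda_{\min}(C)\}$.

The map $(R,O)\mapsto(R,\mathcal I)$ and its inverse have bounded norms on $\ell^2$ and $\ell^\infty$. It thus suffices to specify the noise in the coordinates $(R,O)$.

For (i), take the noise
$$T^{-1}\xi_0(\mathbf 1,0)+T^{-1}(\ln T)^{-1/2}\,\xi .$$
It satisfies (5), and $\lambda_{\min}(C)\ge c/(T^2\ln T)$.

For (ii), take $2\gamma_1=2\gamma_2=T^{-5}$, and augment $D$ with the rows $T^{-3/2}(1,0,\dots,0)$ and $(-1,1,0,\dots,0)$. Then $\|\bar D\|\le3$, so $\lambda_{\min}(C)\ge cT^{-5}$. The noise on $R_t$ is
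$$
T^{-1}\xi_1+T^{-5/2}\sum_{j=2}^tS_j,\qquad S_j=\xi_2+\sqrt6\sum_{k=3}^j\xi_k .
$$
Here $\mathbb E|S_j|\le\sqrt{6T}$, and the $O$-noise has expected sup-norm at most $T^{-2}$. So (5) holds. ∎

### D. Zero counts and blockwise updates

The constants in Theorem 3 deteriorate when the counts are large. Days with no reported case give a bound without this dependence.

**Proposition 6.** *Do not assume A1. Suppose that $\pi_Z$ is proper, that $\lambda_O\le1/2$, and that $n\ge1$ counts are zero. Then $\mathrm{Gap}(P_{\mu,C})\le K/n^2$ for all $\mu$ and $C$, with an absolute constant $K$.*

The value used in [1] is $\lambda_O=0.05$.

*Proof.* Given $R$, the intensities of these $n$ days are independent, and their log-densities have slopes in $[-3/2,-1/2]$. Each density is at most $3/2$, so each conditional variance is at least $1/27$. Each intensity is stochastically smaller than an exponential variable of rate $1/2$, so $\mathbb E[e^{-3\mathcal I_t}\mid R]\ge1/7$.

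Inequality (3) with $\Lambda=3/2$ gives $\pi_Z(\prod_{t:Z_t=0}1/w_r(\mathcal I_t))\le e^{-crn}$ for $r\le2/21$. Repeat the first part of Section IV-B with these $n$ coordinates in place of $R$. ∎

**Remark 7.** The proof of (4) allows a randomly chosen drift, and does not require $O$ to move. It therefore applies to the update of $R$ in all twelve samplers compared in [1], including the Gibbs versions. Under A1, a stationary acceptance rate of $0.25$ forces $\gamma_1\le KT^{-5}$ in each of them. The gap bounds of Theorem 3 are claimed only for the kernels $P_{\mu,C}$.

## V. Unconstrained targets: a longer proximal step

### A. The sampler

**A2.** The target is a probability density $\pi\propto e^{-f-g}$ on $\mathbb R^d$, with $g=\sum_{i=1}^Ig_i$. The gradient $\nabla f$ is $M$-Lipschitz. Each $g_i$ is convex and $(L/I)$-Lipschitz.

Define
$$
Q_{h,\eta,\kappa}=\frac1I\sum_{i=1}^IP_{\mu_i,\,h\,\mathrm{Id}},\qquad \mu_i(x)=\mathrm{prox}_{\kappa hg_i}\big(x-\eta h\nabla f(x)\big).
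$$
PGdec with one block, step size $\gamma$ and covariance $2\gamma\,\mathrm{Id}$ is the case $h=2\gamma$, $\eta=\kappa=1/2$. For a penalty $g(Ax)$, PGdual with augmented matrix $\bar A$ and covariance $2\gamma(\bar A^\top\bar A)^{-1}$ is the same case with $I=1$, in the coordinates $\bar Ax$.

**Theorem 8.** *Assume A2 and $0<h\le\big(16Md+2L^2\ln(16I)\big)^{-1}$. Then, with an absolute constant $c$,*
$$
\mathrm{Gap}(Q_{h,1/4,I})\ge c\,I^{-2}\min\{1,h\psi^2\}.
$$

For fixed $I$ and an $m$-strongly log-concave target, (F2) gives a gap of order at least $m/(Md+L^2)$.

*Proof.* The functions $G_i=Ig_i$ are $L$-Lipschitz, and their average is $g$. Let $q_i$ be the $i$-th proposal density. Fix $x$, put $p=\nabla f(x)$, and let $q_0(x,\cdot)$ be the density of $\mathcal N(x-hp/4,h\,\mathrm{Id})$.

Write $y=x-hp/4+\sqrt h\,\xi$, $\delta=y-x$ and $p'=\nabla f(y)$. Then
$$
\mu_i(x)=x-\tfrac h4p-hv_i,\qquad\mu_i(y)=y-\tfrac h4p'-hv_i',
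$$
with $\|v_i\|,\|v_i'\|\le L$ and $v_i'\in\partial G_i(\mu_i(y))$. Note that $hL^2\le1/4$.

Let $\Omega_x$ be the set of $y$ such that
$$
\|\xi\|^2\le16d,\qquad p\cdot\xi\le2\|p\|,\qquad \sqrt h\,v_i\cdot\xi\le1\ \text{ for all }i .
$$
By Markov's inequality and Gaussian tail bounds, its complement has $q_0(x,\cdot)$-probability at most $\frac1{16}+0.023+\frac1{16}<\frac16$. Fix $y\in\Omega_x$.

*Forward density.* For every $i$,
$$\ln\frac{q_i(x,y)}{q_0(x,y)}=-\sqrt h\,v_i\cdot\xi-\frac h2\|v_i\|^2\ge-2 .$$

*Backward density.* Expanding the squares gives $\ln\frac{\pi(y)q_i(y,x)}{\pi(x)q_0(x,y)}=S+S_i$, where
$$
S=f(x)-f(y)+\tfrac14\delta\cdot(p+p')+\tfrac h{32}\big(\|p\|^2-\|p'\|^2\big),
$$
$$
S_i=g(x)-g(y)+v_i'\cdot(\mu_i(y)-x)+\tfrac h2\|v_i'\|^2 .
$$

Put $\alpha=\sqrt h\|p\|$ and $\alpha'=\sqrt h\|p'\|$. By convexity and the Lipschitz property,
$$
v_i'\cdot(\mu_i(y)-x)\ge G_i(\mu_i(y))-G_i(x)\ge G_i(y)-G_i(x)-hL\big(\tfrac14\|p'\|+\|v_i'\|\big).
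$$
The increments $G_i(y)-G_i(x)$ average to $g(y)-g(x)$. So, for at least one index $i$,
$$
S_i\ge-\tfrac h4L\|p'\|-\tfrac h2L^2\ge-\frac{\alpha'+1}8 .
$$
This cancellation is the reason for choosing $\kappa=I$.

Since $hM\le1/(16d)$ and $\|\delta\|\le\sqrt h(\alpha/4+4\sqrt d)$,
$$
M\|\delta\|^2\le\frac{\alpha^2}{128}+2,\qquad\alpha'\le\frac{65}{64}\alpha+\frac14 .
$$
Smoothness of $f$ gives $S\ge-\frac12p\cdot\delta-\frac34M\|\delta\|^2-\frac1{32}(\alpha'^2-\alpha^2)$. On $\Omega_x$ we have $-\frac12p\cdot\delta\ge\alpha^2/8-\alpha$. For the index found above,
$$
S+S_i\ge\frac{\alpha^2}8-\alpha-\frac34\Big(\frac{\alpha^2}{128}+2\Big)-\frac{\alpha'^2-\alpha^2}{32}-\frac{\alpha'+1}8\ge\frac{\alpha^2}{10}-\frac{6\alpha}5-2\ge-6 .
$$

*Conclusion.* The density of accepted moves is $I^{-1}\sum_i\min\{q_i(x,y),\pi(y)q_i(y,x)/\pi(x)\}$. On $\Omega_x$ it is therefore at least $e^{-6}I^{-1}q_0(x,y)$.

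If $\|x-x'\|\le\sqrt h/2$, the means of $q_0(x,\cdot)$ and $q_0(x',\cdot)$ differ by at most $\frac{65}{128}\sqrt h$. These two laws are then within $1/4$ in total variation. The transitions from $x$ and $x'$ thus share a mass of at least $e^{-6}I^{-1}(1-\frac14-\frac26)$. Apply (F3). ∎

### B. Sharp threshold and optimality

**A3.** $f(x)=\|x\|^2/2$ and $g_i(x)=\|A_ix\|_1$, where $A_i$ has $n_i$ orthonormal rows. Moreover $n=\sum_in_i\ge d/2$ and $|n_i-n/I|\le1$. The matrix $A$ stacks the $A_i$.

**Example 9.** A3 covers $g=\|x\|_1$, with $I=1$. It also covers $g=\|Dx\|_1$, with $I=3$ and the rows of $D$ grouped modulo 3 as in [1].

**Theorem 10.** *Assume A3. Fix $I$, $\eta\ge0$ and $\kappa\ge0$. The following hold for large $d$, with constants that depend only on $I,\eta,\kappa$.*

(i) $\sup_h\mathrm{Gap}(Q_{h,1/4,I})\ge c/d$.

(ii) *If $\kappa<I$ and $\eta\le1/2$, then $\sup_h\mathrm{Gap}(Q_{h,\eta,\kappa})\le K(\ln d/d)^2$. If $A$ has full row rank, the same bound holds for PGdual, for every augmentation and every step size.*

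(iii) $\sup_{\mu,C}\mathrm{Gap}(P_{\mu,C})\le K\ln^2d/d$ *and* $\sup_h\mathrm{Gap}(Q_{h,\eta,\kappa})\le K\ln^2d/d$.

*Proof.* Part (i) is Theorem 8 with $M=m=1$ and $L=I\sqrt d$. For (iii), the kinks carry high frequencies that Gaussian noise erases, and Lemma 2 detects this loss. For (ii), we also bound the acceptance probability at the mode, as [8], [9] do for smooth targets. The details are in Section VIII. ∎

**Remark 11.** Part (ii) is caused by states near the mode. It is compatible with the stationary scaling $d^{-2/3}$ of [5], so the Langevin drift may remain preferable at typical states. Choosing between the two tunings with a fair coin retains half of each Dirichlet form.

## VI. Conclusions

On the Covid19 posterior under A1, the optimal exponent of the kernels $P_{\mu,C}$ is set by the family of covariances allowed. Dual covariances give $T^{-5}$ at best. An isotropic covariance with one added direction gives $T^{-2}/\ln T$, and no choice exceeds $T^{-2}$. These rates describe long windows with a fixed range of data. They do not rank samplers at $T=35$, and do not contradict the experiments of [1].

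On the unconstrained targets of A3, retuning the two steps of PGdec gains a factor $d$ up to logarithms, and the threshold $\kappa=I$ is exact. The logarithmic factors in Theorems 3(i) and 10 remain open. State-dependent covariances and random step sizes are not covered by the upper bounds.

# Supplementary material

## VII. Proof of Proposition 4

**Part (a).** This is a superstability estimate in the spirit of [17], obtained here by a local dilation. Let $E_t=\mathcal I_t+\lambda_O|O_t|$. Since $\Phi_tR_t\le\mathcal I_t+|O_t|$, we have $E_t\ge c_0N_t$ with $c_0=1/(2b^2)$. In particular, $\pi_Z$ is proper.

Set $\epsilon=c_0/(4b)$ and $\chi_t=\frac12e^{-\epsilon\,\mathrm{dist}(t,B)}$. Define $x'$ by multiplying $(R_t,\mathcal I_t)$ by $1-\chi_t$. Then
$$
R'_{t-1}-2R'_t+R'_{t+1}=(1-\chi_t)(R_{t-1}-2R_t+R_{t+1})+\sum_\pm(\chi_t-\chi_{t\pm1})R_{t\pm1},
$$
and $|\chi_t-\chi_{t\pm1}|\le2\epsilon\chi_{t\pm1}$. Hence $\|DR'\|_1\le\|DR\|_1+2\epsilon\sum_t\chi_tR_t$. Using $-\ln(1-\chi_t)\le2\chi_t$, we obtain
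$$
V(x)-V(x')\ge\frac{c_0}2\sum_t\chi_tN_t-2b\sum_t\chi_t .
$$

The map $x\mapsto x'$ is a bijection of the orthant, so
$$\pi_Z\big(e^{V(x)-V(x')}\big)=\prod_t(1-\chi_t)^{-2}\le e^{4\sum_t\chi_t}.$$
Finally, $\chi_t=1/2$ on $B$ and $\sum_t\chi_t\le|B|/2+1/\epsilon$. This proves the exponential moment bound. Markov's inequality gives the tail bound.

**Part (b).** We swap blocks between two independent copies $X,X'$ of $\pi_Z$, a device known from the theory of random surfaces [18]. Let $X_k$ collect the coordinates of days $2k-1$ and $2k$; the last block may contain one day. Then $V$ is a sum of one-block terms and of interactions $U_k(X_k,X_{k+1})$, with
$$0\le U_k\le2b(\|X_k\|_1+\|X_{k+1}\|_1).$$
Put $M_k=\|X_k\|_1+\|X_{k+1}\|_1+\|X'_k\|_1+\|X'_{k+1}\|_1$.

Condition on all the unordered pairs $\{X_k,X_k'\}$. Let $\sigma_k=\pm1$ record whether $X_k$ is the lexicographically larger element. The one-block terms of $V(X)+V(X')$ do not depend on the signs. The $k$-th interaction depends on them only through $\sigma_k\sigma_{k+1}$, and lies in $[0,2bM_k]$. The products $\sigma_k\sigma_{k+1}$ are thus conditionally independent, with means of modulus at most $\tanh(bM_k)$.

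Let $z$ and $w$ be coordinates of $X$ in blocks $j$ and $j+\ell$, with $\ell\ge1$. Let $z',w'$ be their copies. Since $2\,\mathrm{Cov}(z,w)=\mathbb E(z-z')(w-w')$,
$$
2|\mathrm{Cov}(z,w)|\le\mathbb E\Big[|z-z'|\,|w-w'|\prod_{k=j}^{j+\ell-1}\tanh(bM_k)\Big].
$$

By (a), $\sum_{k=j}^{j+\ell-1}M_k\le K\ell$ with probability at least $1-2e^{-\ell}$. On that event, at least half of these $M_k$ are at most $2K$, so the product is at most $e^{-c\ell}$. By (a) again, all coordinates have bounded fourth moments. The Cauchy–Schwarz inequality gives $|\mathrm{Cov}(z,w)|\le Ke^{-c\ell}$, which also holds for $\ell=0$. The covariance matrix has bounded absolute row sums, hence bounded norm.

**Part (c).** Choose a residue class modulo 3 that carries at least a third of $\|u\|^2$. Given all other coordinates, the $R_t$ in this class are independent, because each row of $D$ involves only one of them. By (1), each conditional density is at most $\Lambda$, so each conditional variance is at least $1/(12\Lambda^2)$. Hence $\mathrm{Var}(u\cdot R)\ge\|u\|^2/(36\Lambda^2)$. ∎

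## VIII. Proof of Theorem 10, parts (ii) and (iii)

For each kernel considered, set $h=\lambda_{\min}(A_1CA_1^\top)$. This agrees with the parameter $h$ of $Q_{h,\eta,\kappa}$, and equals $2\gamma$ for PGdual.

**Step 1: $\mathrm{Cov}_\pi\succeq c\,\mathrm{Id}$.** Let $\sigma^2$ be the smallest eigenvalue, with unit eigenvector $u$. Each coordinate $U$ of $AX$ is symmetric, and its density is at most $1/\sigma$ by (F1). Hence
$$\mathbb E|U+\tau|-\mathbb E|U|=\mathbb E(|\tau|-|U|)_+\le\tau^2/\sigma .$$
Since $\|Au\|^2\le I$, the relative entropy of $\pi$ with respect to its translate by $tu$ is at most $t^2/2+It^2/\sigma$.

For $t=4\sigma$, Chebyshev's inequality shows that these two laws are at total variation distance at least $1/2$. Pinsker's inequality gives $1/2\le8\sigma^2+16I\sigma$, so $\sigma\ge c$.

**Step 2: $\mathrm{Gap}\le Kh$ when $h\le1$.** For a single drift, apply Lemma 1 and Step 1 with $u=A_1^\top z$, where $z$ is a unit eigenvector of $A_1CA_1^\top$ for the eigenvalue $h$.

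For $Q_{h,\eta,\kappa}$, we have $\|Y-X\|\le\sqrt h\|\xi\|+\eta h\|X\|+\kappa h\sqrt d$. Integration by parts gives $\mathbb E\|X\|^2+\mathbb Eg(X)=d$. Thus $\sum_k\mathcal E(x_k)\le Khd$, whereas $\sum_k\mathrm{Var}(x_k)\ge cd$.

**Step 3: large $h$.** Put $N=n_1\ge cd$, and consider the Riesz product
$$
W(x)=\prod_{k=1}^N\big(1+\cos(\omega(A_1x)_k)\big).
$$
We can write $A_1Y=m+\sqrt h\,\xi$ with $\xi$ independent of $m$. So $\mathbb EW(Y)\le(1+e^{-h\omega^2/2})^N$.

Let $\rho$ be the standard Cauchy density, whose Fourier transform is $e^{-|t|}$. Then $(1+\cos\omega t)e^{-|t|}$ is the Fourier transform of
$$
\tilde\rho=\rho+\tfrac12\rho(\cdot-\omega)+\tfrac12\rho(\cdot+\omega)\ \ge\ \Big(1+\frac1{2+\omega^2}\Big)\rho .
$$
The inequality holds because $1+(z\pm\omega)^2\le(1+z^2)(2+\omega^2)$. By Fubini's theorem,
$$
\pi(W)=\frac{\int e^{-\|A^\top z\|^2/2}\prod_{k\le N}\tilde\rho(z_k)\prod_{k>N}\rho(z_k)\,dz}{\int e^{-\|A^\top z\|^2/2}\prod_{k\le n}\rho(z_k)\,dz}\ge\Big(1+\frac1{2+\omega^2}\Big)^N .
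$$

Choose $\omega^2=N/(8\ln N)$. For large $N$, $\pi(W)\ge e^{N/(2\omega^2)}=N^4$. If $h\ge h_1:=16\ln^2N/N$, then $\mathbb EW(Y)\le e$, and Lemma 2 gives
$$\mathrm{Gap}\le a_*\le eN^{-4}.$$
Together with Step 2, this proves (iii). For (ii), it remains to treat $h\le h_1$.

**Step 4: acceptance at the mode.** To include PGdual in its own coordinates, allow $f(x)=x^\top Hx/2$ for any positive definite $H$. In that case $I=1$, $\kappa=\eta=1/2$, and $g$ is the $\ell^1$ norm of $n$ coordinates.

We have $\mu_i(0)=0$. For a candidate $y=\sqrt h\,\xi$, put $z=y-\eta hHy$. Then $\mu_i(y)=z-\kappa hv$, where $v$ is a subgradient of the seminorm $g_i$, so that $v\cdot z\le g_i(z)$. Consequently
$$
\|\mu_i(y)\|^2\ge\|z\|^2-2\kappa hg_i(z),\qquad g_i(z)\le g_i(y)+\eta h\sqrt d\,\|Hy\| .
$$
The logarithm of the acceptance ratio is
$$
\begin{aligned}
-f(y)-g(y)&+\frac{\|y\|^2-\|\mu_i(y)\|^2}{2h}\\
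&\le\big(\eta-\tfrac12\big)y^\top Hy-\frac{\eta^2h}2\|Hy\|^2+\kappa\eta h\sqrt d\,\|Hy\|+\kappa g_i(y)-g(y)\\
&\le\frac{\kappa^2hd}2-\sqrt h\,\Xi,\qquad\text{where }\Xi=g(\xi)-\kappa g_i(\xi).
\end{aligned}
$$

Since $\kappa<I$, we have $\mathbb E\,\Xi=(n-\kappa n_i)\,\mathbb E|\xi_1|\ge2c_2d$ for some $c_2>0$ and large $d$. The variable $\Xi$ is a $2I\sqrt d$-Lipschitz function of $\xi$. Gaussian concentration gives $\mathbb P(\Xi<c_2d)\le e^{-cd}$. As $h\le h_1\to0$,
$$
a(0)\le e^{-cd}+e^{-c_2d\sqrt h/2}.
$$

The function $a$ is continuous by dominated convergence, and $\pi$ is positive. Hence $\mathrm{Gap}\le a_*\le a(0)$. If $\sqrt h\ge4\ln d/(c_2d)$, this is at most $2d^{-2}$. Otherwise, Step 2 gives $\mathrm{Gap}\le K(\ln d/d)^2$. ∎
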